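# An Inverse-Square Law for Reconstructing the Meta Distribution of Block Controllability from Moments in Poisson Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $n$ moments of the conditional success probability fix the meta distribution of block controllability in a wireless control network. The reference network is Poisson, with Rayleigh fading, path-loss exponent $\alpha>2$, and block or classical ALOHA. Reliability thresholds stay away from the ends of their range. The Chebyshev–Markov method, previously proposed for this task, leaves an uncertainty of order at least $1/n$. We prove that the uncertainty among all Poisson networks with the same moments, whatever their path loss, is $\Theta(1/n^2)$. The lower bound comes from networks whose log success probability is concentrated on a lattice. For block ALOHA with $\alpha=4$, the uncertainty is asymptotic to $\pi^2/n^2$ times the density of the log success probability at the threshold. For block ALOHA, we also show that it falls to $\exp(-\Theta(n^{2/\alpha}))$ if the intensity of interferers at every gain level is known to within 50%.

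## I. Introduction

Wireless links let many control loops share one channel, but the service that a loop receives depends on the interferers around it. An operator therefore needs to know what fraction of the loops meet a reliability target. This fraction is the meta distribution. Acknowledgments give only partial access to it: a block of $n$ slots reveals $n$ moments of the conditional success probability. This paper asks how much those moments can certify.

Ghatak, Joseph, and Quan [1] introduced block controllability for restless and rested systems in a Poisson network. They characterized restless systems through a first moment. For rested systems, they formulated the recovery of the meta distribution as a Hausdorff moment problem, to be solved by the Chebyshev–Markov method. A sequel studies latency and age using mean success probabilities [2]. In the communications literature, Haenggi derived the moments for bipolar networks and the best distribution-free bounds from four moments [3]. Later work developed Fourier–Jacobi expansions [4], fast moment transforms and Chebyshev–Markov bounds [5], and other representations [6]. Distribution-free moment bounds are known to be wide in the bulk of a distribution [7], and they cannot be improved without further assumptions. However, they do not use the fact that the interferers form a Poisson point process (PPP). To our knowledge, the value of that information has not been determined.

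We keep the PPP and the fading model of [1] and treat the path loss of the interfering links as unknown. For thresholds away from the ends of their range, our contributions are as follows.

- *Information in a block:* The acknowledgments of a pair in $n$ slots of a block determine exactly $n$ moments of a measure describing its interferers.
- *Improved reconstruction:* Under either ALOHA protocol, these moments fix the meta distribution to within $O(n^{-2})$ whenever the true path gain is comparable to $r^{-\alpha}$ at large distances. For the power law, we give an explicit constant and show that the Chebyshev–Markov interval has length $\Omega(n^{-1})$.
- *Matching lower bound:* We construct Poisson networks with the same $n$ moments as the power-law network whose meta distributions differ by $\Omega(n^{-2})$. For block ALOHA and $\alpha=4$, the constants in the two bounds agree.
- *Regular propagation:* For block ALOHA, a two-sided bound on the intensity of interferer gains changes the rate to $\exp(-\Theta(n^{2/\alpha}))$.

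Several ingredients come from earlier work. Joint success probabilities were computed in [8] and identified with moments in [3]. Quadrature has been used to approximate Lévy processes [9]. Positive quadrature of degree $n$ on equally spaced nodes is known to need order $n^2$ nodes [10]. Lattice corrections to distribution functions go back to Esseen [11], and the extremal functions we use are due to Beurling and Selberg [12].

## II. Networked Control System Model

### A. Channel Model and Transmission Success

The controllers form a homogeneous PPP $\Phi$ of intensity $\lambda$ in $\mathbb R^2$. The typical actuator is at the origin, and the link from its controller has path gain $r_0^{-\alpha}$. An interferer at $y$ has path gain $\ell(y)\in[0,\infty)$. Fading is Rayleigh and independent over links and slots. A packet is acknowledged when its signal to interference plus noise ratio exceeds $\gamma$.

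Let $s=e^{-x_0}$, with $x_0\ge0$, be the success probability under noise alone, and put
$$a(y)=\frac{\gamma\ell(y)}{r_0^{-\alpha}+\gamma\ell(y)} .$$
In block ALOHA, a controller is active for a whole block with probability $q\in(0,1]$. In classical ALOHA, it makes this choice in each slot. As in [1, Props. 1 and 2], the conditional success probabilities are, respectively,
$$P=s\prod_{y\in\Phi\text{ active}}(1-a(y))\qquad\text{and}\qquad P=s\prod_{y\in\Phi}(1-qa(y)).$$
We set $\theta=1$ for block ALOHA and $\theta=q$ for classical ALOHA.

The *load measure* of the network is
$$m(A)=\lambda\int_{\mathbb R^2}a(y)\,\mathbf 1\{a(y)\in A\}\,dy,\qquad A\subset(0,1).$$
By a *Poisson network* we mean any choice of $\ell$ for which $m$ is finite, with the other parameters held fixed. Every finite measure on $(0,1)$ arises in this way: assign the level $a$ to a ring of area $m(da)/(\lambda a)$, in decreasing order of $a$.

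Write $X=-\log P$. Then $X-x_0$ is the sum of the jumps $w(a)=-\log(1-\theta a)$ over a PPP of intensity $(q/\theta)\,m(da)/a$. Hence, for $\operatorname{Re}z\ge0$,
$$L(z):=\mathbb E[P^z]=e^{-\psi(z)},\qquad \psi(z)=x_0z+\frac q\theta\int k_z\,dm,\qquad k_z(a)=\frac{1-(1-\theta a)^z}{a}.\tag{1}$$

The *power-law network* of [1] has $\ell(y)=|y|^{-\alpha}$. We take $\alpha>2$, since otherwise the interference is infinite. With $\delta=2/\alpha$, the mean number of controllers with $a(y)>u$ is $\lambda\pi r_0^2\gamma^\delta((1-u)/u)^\delta$. Therefore,
$$m(da)=\lambda\pi r_0^2\gamma^\delta\,\delta\,a^{-\delta}(1-a)^{\delta-1}\,da.\tag{2}$$

### B. Block Controllability and Its Meta Distribution

A block has $T$ slots, and $1\le v\le T$. A restless system is block controllable if the block contains $v$ consecutive successes. A rested system needs $v$ successes in any positions [1, Defs. 1 and 2].

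Both events are increasing in the successes. So, for either system and either protocol, the conditional probability of block controllability is $G(P)$ for a strictly increasing polynomial $G$. Each meta distribution in [1] thus has the form
$$\mathcal M(v,\beta)=\mathbb P(G(P)\ge\beta)=\mathbb P(P\ge p)=F(x),\tag{3}$$
where $p=G^{-1}(\beta)$, $x=-\log p$, and $F$ is the distribution function of $X$.

**Standing assumption.** The threshold $p$ lies in a fixed compact subset of $(0,s)$.

All estimates are uniform on this set, so $T$, $v$, and $\beta$ may vary with the number of moments $n$. For example, we may take $n=T$ for a rested system with block ALOHA, a fixed $\beta\in(0,q)$, and $v/T\to p_0\in(0,s)$, since then $p\to p_0$. The positive constants $c$ and $C$ never depend on $n$.

## III. Acknowledgments and Moments

We first identify the networks that a block of acknowledgments cannot separate. Primes denote the quantities of a second network, except on test polynomials and test functions, where they denote derivatives.

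**Definition 1.** A Poisson network with load measure $m'$ is an *$n$-twin* of a network with load measure $m$ if $\int g\,dm'=\int g\,dm$ for all polynomials $g$ of degree less than $n$. The *uncertainty* is
$$W_n=\sup\mathcal M'(v,\beta)-\inf\mathcal M'(v,\beta),$$
where both extrema are over all $n$-twins.

**Proposition 1.** *Consider two Poisson networks with the same ALOHA protocol and parameter $q$. The following are equivalent.*

1. *They are $n$-twins.*
2. *Their conditional success probabilities have the same first $n$ moments.*
3. *The acknowledgment sequence of the typical pair in a block of $n$ slots has the same law in both.*

*Proof:* See Appendix A.

The first condition involves neither the protocol nor $q$. Therefore, $T$-twins have the same probability of block controllability for both systems, both protocols, and all $v$ and $q$. The Thompson sampling algorithm of [1] also behaves identically on them if it observes an independent typical pair in each block.

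The shortest interval for $\mathcal M$ that is computed from $n$ moments and is valid for every Poisson network has length $W_n$. The Chebyshev–Markov interval is instead valid for every distribution with those moments, which has the following cost.

**Proposition 2.** *Consider the power-law network with either protocol. Then $X$ has a smooth density $f$ that is positive on $(x_0,\infty)$. Moreover, some random variable $\widetilde P$ in $[0,s]$ has the same first $n$ moments as $P$ and satisfies*
$$\mathbb P(\widetilde P\ge p)-\mathbb P(P\ge p)\ge c/n .$$

*Proof:* See Appendix B.

## IV. Statistical Analysis of the Reconstruction Error

This section bounds $W_n$ from above, constructs networks that match the bound, and then restricts the class of networks.

### A. Upper Bound for Poisson Networks

Let $j_\alpha$ be the first positive zero of the Bessel function $J_{1-2/\alpha}$. In particular, $j_4=\pi$.

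**Theorem 1.** *Consider the power-law network with either protocol. As $n\to\infty$, uniformly over its $n$-twins,*
$$|\mathcal M'(v,\beta)-\mathcal M(v,\beta)|\le\big(j_\alpha^2+o(1)\big)\frac{\theta f(x)}{2n^2}.$$
*More generally, $W_n=O(n^{-2})$ for every Poisson network in which $\ell(y)|y|^\alpha$ lies between two positive constants for all large $|y|$.*

*Proof:* See Appendix C.

The theorem gives a reconstruction method. By (1) and the binomial theorem,
$$\int a^{k-1}\,m(da)=\frac{\theta^{1-k}}q\sum_{l=1}^k(-1)^l\binom kl\log\frac{\mathbb E[P^l]}{s^l},\qquad 1\le k\le n .$$
For even $n$, these numbers determine the Gauss quadrature rule of $m$ with $n/2$ nodes. That rule is the load measure of an $n$-twin, so its meta distribution meets the bound in Theorem 1. The method uses neither $\alpha$ nor $\lambda$.

The gain comes from weak interferers. Polynomials of degree $n$ resolve distances of order $1/n$ inside an interval, but distances of order $1/n^2$ at its ends. Every twin must therefore contain many interferers at each small scale down to $1/n^2$. Their sum smooths the whole distribution of $X$ at that scale.

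### B. Lower Bound from Lattice Networks

The smoothing stops if all jumps are multiples of one number. The next result shows that this can happen at scale $1/n^2$.

**Theorem 2.** *Consider the power-law network with either protocol. There is a constant $c_\alpha>0$, depending only on $\alpha$, such that*
$$W_n\ge\big(c_\alpha-o(1)\big)\frac{\theta f(x)}{n^2}.$$
*For block ALOHA and $\alpha=4$,*
$$W_n=\big(\pi^2+o(1)\big)\frac{f(x)}{n^2}.$$
*Both statements remain true if the twins are restricted to radial, nonincreasing path gains with finitely many values.*

*Proof:* See Appendix D.

Thus $W_n=\Theta(n^{-2})$. Every estimate based on $n$ moments has a worst-case error of at least $W_n/2$ over the twins, even with exact moments and unlimited computation. A certificate of width $\varepsilon$ needs $\Theta(\varepsilon^{-1/2})$ moments, whereas the Chebyshev–Markov method needs $\Omega(\varepsilon^{-1})$.

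The case $\alpha=4$ is special because (2) is then the Chebyshev weight. It has a quadrature rule with nodes $\sin^2(\pi k/n)\approx k^2\pi^2/n^2$. To leading order, the small nodes are all integer multiples of the first positive one.

### C. Networks with Regular Propagation

The lattice networks have staircase path gains. To exclude them, call a twin *regular* if $m/2\le m'\le3m/2$. Let $W_n^{\rm reg}$ be the uncertainty over regular twins.

**Theorem 3.** *Consider the power-law network with block ALOHA. For all large $n$,*
$$\exp\big(-Cn^{2/\alpha}\big)\le W_n^{\rm reg}\le\exp\big(-cn^{2/\alpha}\big).$$

*Proof:* See Appendix E.

With this prior knowledge, $\Theta((\log(1/\varepsilon))^{\alpha/2})$ moments are necessary and sufficient for width $\varepsilon$.

## V. Numerical Illustration and Discussion

The constant $j_\alpha^2$ varies little with the path-loss exponent. It is about $8.43$, $9.87$, and $11.39$ for $\alpha=3$, $4$, and $6$, respectively.

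The experiments in [1] use $T=20$. For block ALOHA with $\alpha=4$ and $n=20$, we have $\pi^2/n^2\approx0.025$. The leading term in Theorem 2 then equals the effect of moving the threshold $p$ by about $\pm1.2\%$. This figure evaluates an asymptotic formula and is not a finite-$n$ guarantee.

Our lower bounds concern the moments, or equivalently the acknowledgment law of one pair in one block. Following a pair over several blocks, or correlating neighboring pairs, can provide more information.

## VI. Conclusion

We determined how far moment-based reconstruction of the meta distribution of block controllability can be improved by using the Poisson structure. For the power-law network and thresholds away from the ends of their range, the uncertainty falls from $\Omega(1/n)$ to $\Theta(1/n^2)$. The result covers restless and rested systems under both ALOHA protocols. For block ALOHA, we also found the exact constant at $\alpha=4$ and the stretched-exponential rate under regular propagation. The exact constant in the remaining cases is open.

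## Appendix A: Proof of Proposition 1

For a positive integer $l$, the function $k_l$ is a polynomial of degree exactly $l-1$. So $k_1,\dots,k_n$ span the polynomials of degree less than $n$, and (1) makes the first two conditions equivalent.

The probability that $l\ge1$ specified slots of a block are all acknowledged is $q\,\mathbb E[P^l]$ for block ALOHA and $q^l\,\mathbb E[P^l]$ for classical ALOHA. By inclusion–exclusion, these probabilities determine the law of the sequence. The converse is immediate. ∎

## Appendix B: Proof of Proposition 2

For $z=\sigma+it$ with $\sigma\ge0$,
$$\operatorname{Re}k_z(a)\ge e^{-\sigma w(a)}\,\frac{1-\cos(tw(a))}{a}\ge0.\tag{4}$$
Suppose $|t|\ge\max\{1,\sigma\}$ and $a\le1/(2|t|)$. Then $\theta a\le w(a)\le1/|t|$, so (4) is at least $ct^2a$. Integrating against (2) gives
$$\operatorname{Re}\psi(\sigma+it)\ge c|t|^\delta,\qquad |t|\ge\max\{1,\sigma\}.\tag{5}$$
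Taking $\sigma=0$ shows that $X$ has a smooth density.

For positivity at $x>x_0$, split the jumps at a small level $a=\varepsilon$. The large jumps form a compound Poisson variable whose density is locally bounded below on $(w(\varepsilon),\infty)$. The small jumps are independent of them, and their sum has mean $O(\varepsilon^{1-\delta})$. For small $\varepsilon$, this sum is below $(x-x_0)/2$ with probability at least $1/2$. Hence $f(x)>0$.

It follows that $P$ has density at least $c$ on an interval of fixed length centered at $p$. Remove $c$ times Lebesgue measure on this interval. Replace it by its Gauss–Legendre rule with $N$ nodes, where $N\in\{n,n+1\}$ is odd. The first $n$ moments are unchanged. By symmetry, the mass of $[p,1]$ increases by half the central weight. On $[-1,1]$, that weight is asymptotic to $\pi/N$ [13, Sec. 15.3]. ∎

## Appendix C: Proof of Theorem 1

In this appendix, $m'$ is any positive measure on $[0,1)$ that agrees with $m$ on polynomials of degree less than $n$. An atom at zero is allowed, with $k_z(0)=\theta z$ in (1). An atom of mass $d$ there adds the constant $qd$ to $X'$. All constants are uniform in $m'$.

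**Lemma 1.** *There is a constant $\kappa_0$, which can be taken as $j_\alpha^2$ for the power-law network, with the following property. For every $\kappa>\kappa_0$, there are $b_0,c>0$ such that, for large $n$,*
$$\int_{[0,b]}a\,m'(da)\ge c\,b^{2-\delta}\qquad\text{whenever }\kappa/n^2\le b\le b_0 .$$

*Proof:* Suppose $Q$ is a polynomial of degree at most $n-3$, with $Q\ge0$ on $[0,1]$ and $Q\le1$ on $[0,b]$. Moment matching gives
$$b\int_{[0,b]}a\,dm'\ge\int a(b-a)Q\,dm'=\int a(b-a)Q\,dm.\tag{6}$$

*Power law.* The orthogonal polynomials for $a\,m(da)$ are the Jacobi polynomials
$$p_N(a)={}_2F_1(-N,N+1;2-\delta;a).$$
The smallest zero $u_N$ of $p_N$ satisfies $4N^2u_N\to j_\alpha^2$ [13, Thm. 8.1.2].

Fix $\varepsilon\in(0,1/4]$ with $(1-\varepsilon)\kappa>j_\alpha^2$. Let $N$ be the least integer with $u_N\le(1-\varepsilon)b$. For large $n$, we have $2N\le n-1$. Since $u_N/u_{N-1}\to1$, we also have $u_N\ge b/2$ if $b_0$ is small.

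Put $R(a)=p_N(a)/(1-a/u_N)$ and $Q=R^2$. The polynomial $R$ is the product of $1-a/u$ over the other zeros $u$ of $p_N$. These zeros exceed $b/2$, so $Q\le1$ on $[0,b]$.

The reciprocals of all the zeros sum to $N(N+1)/(2-\delta)\le2N^2$. Hence $R\ge1/2$ on $[0,1/(4N^2)]$. Orthogonality gives $\int a(u_N-a)R^2\,dm=0$. The right side of (6) therefore equals
$$(b-u_N)\int aR^2\,dm\ge c\,b\,N^{-4+2\delta}\ge c\,b^{3-\delta}.$$

*General case.* The hypothesis on $\ell$ gives $cu^{1-\delta}\le m((0,u])\le Cu^{1-\delta}$ for small $u$. Consequently,
$$\int_{(0,u]}a\,dm\ge cu^{2-\delta},\qquad \int_{(u,1)}a^{-1}\,dm\le Cu^{-\delta}.$$
Write $a=\sin^2\varphi$ and take
$$Q(a)=\Big(\frac{\sin N\varphi}{N\sin\varphi}\Big)^6,\qquad N=\lceil\sqrt{M/b}\,\rceil ,$$
where $M\ge2$ is a constant. This polynomial has degree $3N-3$, which is at most $n-3$ when $b\ge36M/n^2$. It satisfies $0\le Q\le\min\{1,(N^2a)^{-3}\}$, and $Q\ge(2/\pi)^6$ on $[0,N^{-2}]$.

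The right side of (6) is thus at least $cbN^{-4+2\delta}-CN^{-6}b^{-\delta}$. For a sufficiently large fixed $M$, the second term is at most half the first. The claim follows with $\kappa_0=36M$. ∎

**Lemma 2.** *Fix $\kappa>\kappa_0$ and put $\Omega=2\pi n^2/(\theta\kappa)$. For large $n$ and $z=4+it$,*
$$|L'(z)|\le Ce^{-c|t|^\delta}\qquad\text{for }|t|\le\Omega,\tag{7}$$
$$|L'(z)-L(z)|\le Cn^{-3}|z|^4\max\{|L(z)|,|L'(z)|\}\qquad\text{for all }t.\tag{8}$$

*Proof:* Since $|L'|\le1$, it suffices to prove (7) when $|t|$ exceeds a constant. Choose $\kappa_1\in(\kappa_0,\kappa)$ and set
$$b=\frac{2\pi\kappa_1}{\theta\kappa|t|}\ge\frac{\kappa_1}{n^2}.$$
For $a\le b$, we have $\theta a\le w(a)\le\theta b/(1-b)$. Thus $|t|w(a)$ stays below a constant smaller than $2\pi$, and (4) gives $\operatorname{Re}k_z(a)\ge ct^2a$. Lemma 1 yields $\operatorname{Re}\psi'(z)\ge ct^2b^{2-\delta}\ge c|t|^\delta$, which proves (7).

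Next, the representation
$$k_z(a)=\theta z\int_0^1(1-\theta au)^{z-1}\,du$$
shows that $k_z\in C^3[0,1]$, with third derivative bounded by $|z|^4$. By Jackson's theorem [14], some polynomial of degree less than $n$ approximates $k_z$ uniformly to within $C|z|^4n^{-3}$. The measures $m$ and $m'$ agree on that polynomial and have equal total mass. Hence $|\psi'(z)-\psi(z)|\le C|z|^4n^{-3}$. Integrating $e^{-u}$ along the segment from $\psi(z)$ to $\psi'(z)$ gives (8). ∎

Since $m$ is its own twin for every $n$, the bound (7) holds for $L$ at all $t$. In particular, $X$ has a smooth density $f$ in the general case too. Combining (7) and (8), we obtain
$$\int_{-\Omega}^{\Omega}|L'(4+it)-L(4+it)|\,dt=O(n^{-3}).\tag{9}$$

Let $I=[x_0-1,x]$. Choose a smooth, compactly supported function $\chi\ge0$ that equals one on $I$ for all admissible $x$. Write $\chi(y)e^{4y}=\int\xi(u)e^{-iuy}\,du$, where $\xi$ is a Schwartz function. Then
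$$D(t):=\mathbb E[\chi(X')e^{-itX'}]-\mathbb E[\chi(X)e^{-itX}]=\int\xi(u)\,(L'-L)(4+i(t+u))\,du .$$
Fix $\varepsilon\in(0,1)$ and put $\Omega_1=(1-\varepsilon)\Omega$. Use (9) for $|u|\le\varepsilon\Omega$ and the rapid decay of $\xi$ for the other $u$. This gives
$$\int_{-\Omega_1}^{\Omega_1}|D(t)|\,dt=O(n^{-3}).\tag{10}$$

Beurling's function $B$ is entire of exponential type $2\pi$, satisfies $B\ge\operatorname{sgn}$ on $\mathbb R$, and has $\int(B-\operatorname{sgn})=1$ [12]. Define
$$S_\pm(y)=\pm\frac12\left[B\Big(\pm\frac{\Omega_1(y-x_0+1)}{2\pi}\Big)+B\Big(\pm\frac{\Omega_1(x-y)}{2\pi}\Big)\right].$$
Then $S_-\le\mathbf 1_I\le S_+$. Both functions have bounded $L^1$ norm and spectrum in $[-\Omega_1,\Omega_1]$. By (10), $F'(x)$ lies between the two numbers $\mathbb E[\chi(X)S_\pm(X)]+O(n^{-3})$.

The function $\chi f$ is bounded and uniformly continuous, and it vanishes at $x_0-1$. Dominated convergence therefore gives
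$$\mathbb E[\chi(X)S_\pm(X)]=F(x)\pm\frac\pi{\Omega_1}\big(f(x)+o(1)\big).$$
Finally, $\pi/\Omega_1=\theta\kappa/(2(1-\varepsilon)n^2)$. Letting $\varepsilon\downarrow0$ and $\kappa\downarrow\kappa_0$ proves both statements. ∎

## Appendix D: Proof of Theorem 2

We first compute the effect of a lattice and then construct twins supported on one. As in Appendix C, an atom at zero is temporarily allowed.

**Lemma 3.** *Let $m'$ agree with $m$ on polynomials of degree less than $n$. Suppose $X'$ takes values in $y_0+\Delta\mathbb Z$, where $c\le n^2\Delta\le C$, and that the bound (7) holds for $|t|\le\pi/\Delta$. If $(x-y_0)/\Delta$ has fractional part $\vartheta\in(0,1)$, then*
$$F'(x)=F(x)+\big(\tfrac12-\vartheta\big)\Delta f(x)+O(n^{-3}).\tag{11}$$

*Proof:* Let $x_*=x+(\frac12-\vartheta)\Delta$ be the midpoint of the lattice gap containing $x$, and let $z=4+it$. Apply Fourier inversion to each atom below $x_*$ and sum the geometric series. Together with the usual inversion formula for $F$, this gives
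$$F'(x)=\frac1{2\pi}\int_{-\pi/\Delta}^{\pi/\Delta}\frac{\Delta\,e^{zx_*}L'(z)}{2\sinh(z\Delta/2)}\,dt,\qquad F(x_*)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{zx_*}L(z)}z\,dt .$$
On the first range, $\Delta/(2\sinh(z\Delta/2))=1/z+O(\Delta^2|z|)$. By (8) and the decay of both transforms, the two integrals differ by $O(n^{-3})$. Taylor expansion of $F$ finishes the proof. ∎

**Lemma 4.** *Let $Z\subset[0,1)$, and let $\mu$ be a finite signed measure on $[0,1]$. Suppose $\int g\,d\mu>0$ for every nonzero polynomial $g$ of degree less than $n$ that is nonnegative on $Z$. Then some measure with strictly positive weights on finitely many points of $Z$, at least $n$ in number, agrees with $\mu$ on all polynomials of degree less than $n$.*

*Proof:* Consider the convex cone generated by the vectors $(1,a,\dots,a^{n-1})$ with $a\in Z$. The moment vector of $\mu$ is an interior point, since otherwise a separating hyperplane would contradict the hypothesis. Enclosing it in a small simplex shows that it is interior to the cone of finitely many generators. It is then a strictly positive combination of those generators, and they span $\mathbb R^n$. ∎

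### 1) Arbitrary exponent and either protocol

Let $\Delta=\theta h$. Take as nodes the points $a_k=(1-e^{-k\Delta})/\theta$, $k\ge1$, that lie in $(0,1)$. They satisfy $w(a_k)=k\Delta$. They divide $(0,1)$ into cells of length at most $h$, each having a node as an endpoint.

Let $\omega$ be the density in (2). Every interval $J\subset(0,1)$ satisfies $m(J)\le C|J|\inf_J\omega$. Indeed, $\omega$ is comparable to $a^{-\delta}+(1-a)^{\delta-1}$, and each summand has this property.

Write $\|g\|=\int|g|\,dm$. The weighted Markov inequality [15] states that $\|g'\|\le Cn^2\|g\|$ for polynomials of degree less than $n$. In both inequalities, $C$ depends only on $\alpha$. Hence, there is $\kappa_*=\kappa_*(\alpha)>0$ such that, for $h\le\kappa_*/n^2$,
$$\sum_{\text{cells }J}m(J)\operatorname{osc}_Jg\le Ch\|g'\|\le\tfrac14\|g\| .$$

Suppose $g\ne0$ is nonnegative at the nodes. Its negative part then has integral at most $\|g\|/4$, so $\int g\,dm\ge\|g\|/2$. For the first cell $J_1=(0,a_1]$, we also have $m(J_1)g(a_1)\le5\|g\|/4$. Therefore,
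$$\int g\,dm-\tfrac14m(J_1)g(a_1)>0 .$$
Apply Lemma 4 to $m$ minus a point mass $m(J_1)/4$ at $a_1$, and then add that mass back. We obtain a finitely supported twin with
$$X'\in x_0+\Delta\mathbb Z,\qquad m'(\{a_1\})\ge ch^{1-\delta}.$$

Now take $n^2h\in[\kappa_*/2,\kappa_*]$. Lemma 2 gives (7) up to a frequency $\Omega$ of order $n^2$. For $\Omega\le|t|\le\pi/\Delta$, the atom at $a_1$ and (4) give
$$\operatorname{Re}\psi'(4+it)\ge ch^{-\delta}(1-\cos t\Delta)\ge c|t|^\delta .$$
Thus Lemma 3 applies. For large $n$, the ratio $(x-x_0)/(\theta h)$ takes every fractional part as $h$ varies. Choosing fractional parts near zero and near one proves the first statement with $c_\alpha=\kappa_*/2$.

### 2) Block ALOHA with $\alpha=4$

We now include zero among the nodes: $a_k=1-e^{-kh}$ for $k\ge0$.

**Lemma 5.** *Let $\alpha=4$ and $0<\kappa_1<\kappa_2<\pi^2$. For large $n$ and every $h$ with $n^2h\in[\kappa_1,\kappa_2]$, these nodes and $\mu=m$ satisfy the hypothesis of Lemma 4.*

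*Proof:* Suppose not. Then, along a sequence with $n^2h\to\kappa\in[\kappa_1,\kappa_2]$, there are nonzero polynomials $g_n$ of degree less than $n$ that are nonnegative at the nodes and satisfy $\int g_n\,dm\le0$.

Put $H_n(y)=g_n(\sin^2(y/2n))$. This substitution turns (2) into a multiple of Lebesgue measure on $[0,n\pi]$. Normalize so that $\int_0^{n\pi}|H_n|=1$. The positive and negative parts then satisfy
$$\int_0^{n\pi}H_n^+\le\tfrac12\le\int_0^{n\pi}H_n^- .$$
The function $H_n$ is an even trigonometric polynomial in $y/n$ of degree less than $n$. Bernstein's $L^1$ inequality [14] gives $\int_0^{n\pi}|H_n'|\le1$. Hence $|H_n|\le2$ on $\mathbb R$, and $|H_n(z)|\le2e^{|\operatorname{Im}z|}$ on $\mathbb C$.

The nodes become points $y_k\uparrow n\pi$ with $-2\log\cos(y_k/2n)=kh$. For fixed $k$, we have $y_k\to2\sqrt{k\kappa}$. The derivative of $-2\log\cos(y/2n)$ is at least $y/(2n^2)$, so every gap beyond $y_k$ has length at most $2\kappa_2/y_k$. Since $H_n$ is nonnegative at the nodes,
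$$\int_{y_k}^{n\pi}H_n^-\le\frac{2\kappa_2}{y_k}\int_0^{n\pi}|H_n'|\le\frac{2\kappa_2}{y_k}.\tag{12}$$

By Montel's theorem, a subsequence converges locally uniformly to an even entire function $H$, real on $\mathbb R$, with $|H(z)|\le2e^{|\operatorname{Im}z|}$. Fatou's lemma shows that $H$ is integrable and $\int_0^\infty H^+\le1/2$. By (12), no negative mass escapes to infinity, so $\int_0^\infty H^-\ge1/2$. With $b=2\sqrt\kappa<2\pi$, we conclude that
$$H\not\equiv0,\qquad\int_{\mathbb R}H\le0,\qquad H(b\sqrt k)\ge0\quad\text{for all integers }k\ge0.$$

The spectrum of $H$ lies in $[-1,1]$. Since $b<2\pi$, Poisson summation gives
$$\int_{\mathbb R}H=b\sum_{l\in\mathbb Z}H(lb).$$
Every term is nonnegative, as we see by taking $k=l^2$. Hence $H(lb)=0$ for all $l$.

For $l\ge2$, consider the disjoint intervals $[b\sqrt{l^2-1},\,b\sqrt{l^2+1}]$. The function $H$ is nonnegative at both endpoints and vanishes at the interior point $lb$. If that zero is simple, $H$ is negative on one side of it and must vanish again in the closed interval. So each interval contains at least two zeros, counted with multiplicity.

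By evenness, $H$ has at least $4R/b-O(1)$ zeros in $|z|\le R$. The mean of $\log|H|$ on $|z|=R$ is at most $2R/\pi+\log2$. Jensen's formula now forces $4/b\le2/\pi$, which contradicts $b<2\pi$. ∎

It remains to position the lattice and remove the atom at zero. Fix $\pi^2/2<\kappa_1<\kappa_2<\pi^2$ and a large $n$.

For each $h\in[\kappa_1/n^2,\kappa_2/n^2]$, Lemmas 4 and 5 give a matching measure with strictly positive weights on finitely many nodes. When the nodes move slightly, we can restore the moments by solving a Vandermonde system for $n$ of the weights. The solution is continuous and stays positive. A finite partition of unity in $h$ therefore gives a family of finitely supported matching measures $m_{h,\varepsilon}$, for $0\le\varepsilon\le\varepsilon_0(n)$, in which the node zero is moved to $\varepsilon$. Their weights are continuous in $(h,\varepsilon)$.

Let $d(h)$ be the mass of $m_{h,0}$ at zero. The corresponding variable $X'$ lies in $x_0+qd(h)+h\mathbb Z$. Moment matching gives
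$$0\le d(h)\le\int(1-a)^{n-1}\,dm=o(1).$$
Thus the continuous function $(x-x_0-qd(h))/h$ changes by order $n^2$ over the range of $h$, and it takes every fractional part.

Lemma 2 with $\kappa=2\kappa_1>\pi^2$ gives (7) for $|t|\le\pi/h$, so (11) holds for $m_{h,0}$. As $\varepsilon\downarrow0$, the transforms (1) for $m_{h,\varepsilon}$ converge to that for $m_{h,0}$. The distribution functions converge at $x$ because $x$ is not a lattice point. For $\varepsilon>0$, the measure $m_{h,\varepsilon}$ is the load measure of a genuine $n$-twin.

Choosing fractional parts near zero and near one yields
$$W_n\ge\kappa_1f(x)/n^2-O(n^{-3}).$$
Let $\kappa_1\uparrow\pi^2$ and combine this with Theorem 1. All the twins used have finitely supported load measures, so the ring construction of Section II gives path gains of the stated form. ∎

## Appendix E: Proof of Theorem 3

### 1) Upper bound

On $\operatorname{Re}z>0$, we have $|k_z(a)|\le\min\{2,|z|w(a)\}/a\le C|1+z|$. Hence $(\psi'(z)-\psi(z))/(1+z)$ is bounded and analytic there. It vanishes at $1,\dots,n$. Dividing out the Blaschke factors gives
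$$|\psi'(z)-\psi(z)|\le C|1+z|\prod_{l=1}^n\left|\frac{z-l}{z+l}\right|.$$

Let $z=\sigma+it$ with $|z|\le\varepsilon n$. For $l\ge\varepsilon n$,
$$\left|\frac{z-l}{z+l}\right|^2=1-\frac{4\sigma l}{|z+l|^2}\le e^{-\sigma/l}.$$
For a sufficiently small fixed $\varepsilon$ and large $n$, the product is therefore at most $e^{-\sigma(x+1)}$. Also, $|L'-L|\le|\psi'-\psi|$ because both exponents have nonnegative real part.

Since $m'\ge m/2$, the estimate (5) holds for $\psi'$ too. For $1\le\sigma\le\varepsilon n/2$, Laplace inversion on $\operatorname{Re}z=\sigma$ now gives
$$|F'(x)-F(x)|\le\frac{e^{\sigma x}}{2\pi}\int_{\mathbb R}\frac{|L'(z)-L(z)|}{|z|}\,dt\le Cne^{-\sigma}+Ce^{\sigma x}\int_{\varepsilon n/2}^\infty e^{-ct^\delta}\,dt .$$
Taking $\sigma$ to be a small constant multiple of $n^\delta$ proves the upper bound.

### 2) Lower bound

Define $a_*$ by $w(a_*)=x-x_0$. Choose a fixed $\varrho\le1/2$ such that $J=[a_*-\varrho,a_*+\varrho]$ stays in a compact subset of $(0,1)$. Put
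$$U(a)=F(x-w(a)),\qquad K(a)=\frac{U(a)-F(x)}a,\qquad E=\min_{\deg g<n}\int_J|K-g|\,da .$$

By the Hahn–Banach theorem, there is a function $\phi$ on $J$ with $|\phi|\le1$ that is orthogonal to all polynomials of degree less than $n$ and satisfies $\int_J\phi K=E$. For $\tau$ below a fixed constant, $m+\tau\phi(a)\,da$ is the load measure of a regular twin.

This perturbation adds the signed measure $\tau q\phi(a)\,da/a$, of total variation $O(\tau)$, to the intensity of the jumps. Expanding its convolution exponential gives
$$F'(x)=F(x)+\tau q\int_J\phi K\,da+O(\tau^2),$$
uniformly in $n$. Since $E$ is bounded, we may take $\tau$ to be a small constant multiple of $E$. This yields $W_n^{\rm reg}\ge cE^2$.

It remains to show that $E\ge e^{-Cn^\delta}$. We may assume $E\le1/2$.

First, for small $u>0$,
$$F(x_0+u)\ge\exp\big(-Cu^{-\delta/(1-\delta)}\big).\tag{13}$$
To see this, take $b=cu^{1/(1-\delta)}$ with $c$ small. With probability at least $e^{-Cb^{-\delta}}$, no active interferer has $a>b$. Independently, the other jumps have total mean at most $Cb^{1-\delta}\le u/2$. Markov's inequality then gives (13).

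Let $g$ attain the minimum defining $E$, and set
$$V(u)=\int_{a_*-u}^{a_*}\big(ag(a)+F(x)\big)\,da .$$
This is a polynomial of degree at most $n+1$. For $|u|\le\varrho$, it differs from $\int_{a_*-u}^{a_*}U(a)\,da$ by at most $E$.

The function $U$ vanishes to the right of $a_*$ and is bounded by one. Hence $|V|\le E$ on $[-\varrho,0]$ and $|V|\le1$ on $[-\varrho,\varrho]$. Since $w$ has slope at least one, we have $U(a_*-u)\ge F(x_0+u)$ for $u>0$. At $u=n^{\delta-1}$, the bound (13) therefore gives
$$V(u)\ge e^{-Cn^\delta}-E.\tag{14}$$

The Bernstein–Walsh inequality for $[-\varrho,\varrho]$ gives $|V(z)|\le e^{Cn|\operatorname{Im}z|}$ on $|z|\le\varrho/2$ [16]. Now apply the two-constants theorem [16] to the disk $|z|<2u$ slit along $[-2u,0]$. By scaling, the harmonic measure of the slit at the point $u$ is an absolute constant $\nu\in(0,1)$. Thus
$$|V(u)|\le E^\nu e^{Cnu}=E^\nu e^{Cn^\delta}.$$
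Together with (14), this implies $E\ge e^{-Cn^\delta}$ after increasing $C$. ∎
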